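# Two-cycles in the retrieval region of fully connected Q-Ising neural networks with low-activity patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the zero-temperature parallel dynamics of the fully connected $Q$-Ising network, with Hebbian couplings and no self-coupling, need not become stationary in the retrieval region. We treat equidistant states, every odd $Q\ge7$ and every sufficiently large loading. For a suitable low-activity pattern distribution and gain parameter, a stored pattern is stable up to a small error, while a nearby input leads to a two-cycle. Along this cycle the main overlap, the activity and the variance of the residual overlaps all alternate. This holds for all times at once, with probability tending to one. With six non-equidistant states, the overlap can stay arbitrarily close to one while nearly half of the neurons change state at every step. Conversely, at loading at least one, a two-cycle within relative Hamming distance $\delta$ of a given pattern involves at most a fraction $6(Q^2\delta)^{1/3}$ of the neurons. The six-state networks reach the order $\delta^{1/2}$.

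## 1 Introduction

Symmetric networks updated in parallel at zero temperature end in a fixed point or in a two-cycle [1], [2]. In the $Q$-Ising ferromagnet the second possibility leaves no trace in the order parameters, because the mean-field map is monotone [3].

For an extensive number of Hebbian patterns no such argument is available, owing to the feedback correlations. Bollé, Jongen and Shim [4] set up a recursive scheme for the fully connected $Q$-Ising network, with arbitrary states and an arbitrary zero-mean pattern distribution (see [5] for the further correlations needed at later time steps). They exhibited a Lyapunov function, and they recovered the replica-symmetric equations by requiring a stationary local field. Two-cycles were set aside on the evidence from $Q=2$, where they had been found away from retrieval or on very few neurons [6], [7].

Later work has supported that choice. Studies of three-state networks found only a small fraction of oscillating neurons [8], [9]. For the Blume–Emery–Griffiths network the absence of cycles in the retrieval region was conjectured in [8], and used there as an ansatz. Oscillating overlaps have been studied in the presence of a negative self-coupling [10] and of sequence-processing couplings [11]. We know of no earlier example for the model of [4].

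In this paper we prove that the restriction to fixed points cannot be justified for that model in general. We obtain three results.

* For equidistant states, odd $Q\ge7$ and large loading, a suitable low-activity pattern distribution and gain parameter produce a two-cycle of all three order parameters. It coexists with a retrieval state whose order parameters are almost constant. Both can be placed arbitrarily close to the pattern in relative Hamming distance (Theorem 1).
* With six non-equidistant states and large loading, the fraction of oscillating neurons can be brought arbitrarily close to any value below $1/2$, while the overlap stays arbitrarily close to one (Theorem 2).
* For fixed $Q$ and loading at least one, this fraction does tend to zero with the relative Hamming distance, uniformly in the network (Theorem 3).

The oscillation is sustained by the feedback term of [4], which in our examples acts appreciably on every second step only. To control all times we use an energy barrier, an idea due to Newman [12] for the Hopfield model (see [13] for its parallel dynamics). Here the barrier surrounds an asymmetric pair of configurations, and it exists only because of the feedback. The feedback must therefore be evaluated with its exact leading coefficient, uniformly over a neighbourhood.

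Section 2 defines the networks. Section 3 contains the estimates on the local field, and Section 4 derives the barrier from them. The two-cycles are obtained in Section 5, and their oscillating neurons are counted in Section 6. Section 7 discusses the scope of the results.

## 2 The model

There are $N$ neurons with values in a set $\mathcal S\subset[-1,1]$ of $Q$ states containing $\pm1$. The $p=\lfloor\alpha N\rfloor$ patterns have i.i.d. entries $\xi_i^\mu\in\mathcal S$ with mean zero and variance $A>0$. The couplings are
$$J_{ij}=\frac1{NA}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=0. \tag{1}$$
Given a gain parameter $b>0$, the dynamics is
$$\sigma_i(t+1)=g_b\big((J\sigma(t))_i\big),\qquad g_b(h)=\operatorname*{arg\,max}_{v\in\mathcal S}\,(hv-bv^2), \tag{2}$$
with ties resolved in favour of the larger state.

We write $\xi=\xi^1$ and use $|\cdot|$ for the Euclidean norm. The main overlap, the activity and the variance of the residual overlaps are
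$$m=\frac{\xi\cdot\sigma}{NA},\qquad a=\frac{|\sigma|^2}N,\qquad D=\frac1{p-1}\sum_{\mu\ge2}\frac{(\xi^\mu\cdot\sigma)^2}{A^2N}. \tag{3}$$
The Hamming distance is $d=|\sigma-\xi|^2/N=A-2Am+a$. Since $A$ will be small, we judge retrieval by the relative distance $d/A$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$, all other parameters being fixed.

We use the Lyapunov function in its two-configuration form [2]–[4], with the sign chosen so that it increases:
$$L(\sigma,\tau)=\sigma\cdot J\tau-b|\sigma|^2-b|\tau|^2. \tag{4}$$
The following observation shows that a parallel step cannot jump over a barrier of $L$.

**Lemma 1.** *For any configurations $\sigma(0)$ and $\tau^0$ there is a sequence of pairs passing through*
$$(\sigma(0),\tau^0),\ (\sigma(0),\sigma(1)),\ (\sigma(2),\sigma(1)),\ (\sigma(2),\sigma(3)),\ \dots$$
*in which successive pairs differ in at most one entry and $L$ never decreases.*

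*Proof.* With one argument fixed, $L$ is a sum of single-site functions of the other, and (2) maximizes each of them. Carry out these maximizations one site at a time. ∎

Once $L$ has become constant, an entry can change only through a tie, hence only upwards. Every trajectory therefore ends in a fixed point or a two-cycle.

We now specify the networks. Until Section 6, $\mathcal S=-\mathcal S$ contains $0$ and $Q\ge5$. Let $s$ be the smallest positive state, and let $\ell'<\ell<1$ be the three largest states. The pattern entries are symmetric, with
$$\Pr(|\xi_i^\mu|=1)=f,\qquad \Pr(|\xi_i^\mu|=s)=\theta f,\qquad \Pr(\xi_i^\mu=0)=1-(1+\theta)f, \tag{5}$$
where $\theta>0$. Thus $A=(1+\theta s^2)f$.

Let $U$ be the support of $\xi$. We define two configurations $x^+$ and $x^-$. Both agree with $\xi$ where $|\xi_i|\in\{0,1\}$. Where $|\xi_i|=s$ we put
$$x_i^+=\operatorname{sign}\xi_i,\qquad x_i^-=\ell\operatorname{sign}\xi_i .$$
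Their limiting overlaps are $m_\pm$ and their limiting activities are $a_+$ and $qa_+$, with
$$m_+=\frac{1+\theta s}{1+\theta s^2},\quad m_-=\frac{1+\theta s\ell}{1+\theta s^2},\quad a_+=(1+\theta)f,\quad q=\frac{1+\theta\ell^2}{1+\theta}. \tag{6}$$
Note that $1\le m_-<m_+$. We assume that, for some $\kappa>0$,
$$b(\ell'+\ell)<s,\qquad sm_+<b(1+\ell)<1, \tag{7}$$
$$b(1-\kappa/2)(1+\ell)<sm_-, \tag{8}$$
$$q+2\kappa<1. \tag{9}$$

These conditions can be met for all small $\theta$ whenever $4s<1+\ell$. Indeed, as $\theta\to0$,
$$2(1-m_-/m_+)\sim2\theta s(1-\ell),\qquad (1-q)/2\sim\theta(1-\ell^2)/2 ,$$
so the first number is the smaller one. Choose $\kappa$ strictly between them. Then choose $b(1+\ell)$ strictly between $sm_+$ and $sm_-/(1-\kappa/2)$. The remaining inequalities in (7) hold because $b\to s/(1+\ell)$.

For equidistant states $s=1-\ell=2/(Q-1)$, and $4s<1+\ell$ holds for every odd $Q\ge7$. One admissible choice is $Q=7$, $\theta=1/10$, $\kappa=1/40$, $b=0.2046$.

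Finally, the activity and the loading are determined by one large parameter $z$:
$$\nu=\Pr\big(|\mathcal N(0,1)|>z\big),\qquad a_+=\frac{s^2\nu}\kappa,\qquad \alpha=\frac{b^2s^2}{z^2a_+}. \tag{10}$$
Every sufficiently large $\alpha$ arises in this way. Since $\nu\sim\sqrt{2/\pi}\,e^{-z^2/2}/z$, the loading is of order $1/(f\ln(1/f))$, as is usual for low-activity patterns.

## 3 General scheme for the local field

### 3.1 The first time steps

We begin with a heuristic account, on which the proofs do not rely. Start from $x^+$. By (10), the first threshold $bs$ lies $z$ standard deviations of the noise away from zero. A fraction $\nu$ of the neurons outside $U$ is therefore switched on, adding $\kappa a_+$ to the activity. On $U$, condition (7) gives the configuration $x^-$.

The susceptibility of this step satisfies $\alpha\chi(0)\simeq b\kappa$. The next local field thus contains the feedback term $b\kappa\,\sigma_i(0)$ of [4], which restores $x^+$ on $U$. By (9) the noise is now weaker. Far fewer neurons outside $U$ respond, so the following step receives almost no feedback and the sequence repeats. The effective gain $b(1-\kappa/2)$ in (8) is that of the Maxwell construction in [4].

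### 3.2 The non-condensed patterns

The parameters $\mathcal S,\theta,b,\kappa$ are fixed, and constants $C$ depend only on them. We always take $N$ large first and then $z$. Thus $o(1)$ denotes a quantity bounded, for $N\ge N_0(z)$, by a deterministic function of $z$ that tends to zero. Such bounds are uniform in the configurations, but may depend on fixed auxiliary parameters. We put
$$n=\nu N,\qquad \lambda=\frac{z^2}{bs^2},\qquad k=\lfloor\rho n/z^2\rfloor, \tag{11}$$
where the constant $\rho\in(0,1]$ is chosen in Section 4. The numbers $f,A,a_+$ and $|U|/N$ are all of order $\nu$.

We condition on $\xi$. We may assume that the frequencies of its entries are within $N^{-1/3}$ of their probabilities. Let
$$M=\frac1{NA}\sum_{\mu\ge2}\xi^\mu(\xi^\mu)^T,$$
and let $W$ be $M$ with its diagonal set to zero. The columns $\zeta_j=(\xi_j^\mu)_{\mu\ge2}$ are independent. For $v\in\mathbb R^N$ define
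$$c(v)=\frac{\lambda s}{NA}\sum_jv_j\zeta_j,\qquad\text{so that}\qquad \lambda s(Wv)_j=c(v)\cdot\zeta_j\quad\text{if }v_j=0. \tag{12}$$
The vector $c(v)$ depends only on the columns in the support of $v$.

Call $v$ *admissible* if its entries lie in $[-2,2]$ and at most $k$ of them outside $U$ are nonzero. Call a pair $c,c'\in\mathbb R^{p-1}$ *regular* if
$$\|c\|_\infty,\|c'\|_\infty\le C,\qquad A|c|^2,\,A|c'|^2\le Cz^2,\qquad A\sum_{\mu\in I}(c_\mu^2+c_\mu'^2)\le\frac1z, \tag{13}$$
where $I=\{\mu:\max(|c_\mu|,|c'_\mu|)>N^{-1/8}\}$. A single vector is regular if its pair with $0$ is. The set $I$ allows for configurations that are correlated with a few other patterns.

**Lemma 2.** *For large $z$, w.h.p. $\|M-\alpha\mathbb 1\|\le4\sqrt\alpha$ and $\|W\|\le5\sqrt\alpha$. Moreover, w.h.p., for all admissible $v,v'$ the pair $c(v),c(v')$ is regular and*
$$\Big|A\,c(v)\cdot c(v')-\frac{z^2\,v\cdot v'}{a_+N}\Big|\le\frac1z. \tag{14}$$

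*Proof.* We use the Bai–Yin theorem [14]. Let $X$ be an $N\times p$ matrix of i.i.d. entries with mean zero, variance one and finite fourth moment, and let $p/N\to\alpha\ge1$. Then the extreme eigenvalues of $XX^T/N$ tend to $(\sqrt\alpha\pm1)^2$. This gives the bound on $M$.

By Hoeffding's inequality, the following also hold w.h.p. for all indices, with $\mu,\mu'\ge2$:
$$|M_{ii}-\alpha|\le N^{-1/3},\qquad\Big|\frac{\xi^\mu\cdot\xi^{\mu'}}{NA}-\delta_{\mu\mu'}\Big|\le N^{-1/3},\qquad\sum_{i\in U}|\xi_i^\mu|\le C\nu^2N .$$
The first gives the bound on $W$. The third gives $\|c(v)\|_\infty\le Cz^2(k+\nu^2N)/n\le C$.

Next, $A\,c(v)\cdot c(v')=\lambda^2s^2\,v\cdot Mv'/N$, while $\lambda^2s^2\alpha=z^2/a_+$ and $|v|^2,|v'|^2\le Cn$. The error in (14) is therefore at most $Cz^2/\sqrt\alpha\le1/z$. This also proves the second part of (13).

It follows that $|I|=O(N^{1/4})$ at fixed $z$. The Gram matrix of the patterns in $I$ then has norm at most $2NA$. Hence
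$$A\sum_{\mu\in I}c_\mu(v)^2\le2\lambda^2s^2|v|^2/N\le Cz^4\nu,$$
and likewise for $v'$. ∎

### 3.3 The field at one neuron

For $|\eta|\le1$ let
$$\Gamma_\eta(\phi)=\max_{v\in\mathcal S}\Big[\frac{\phi v}s-\frac{(z^2-\eta)v^2}{s^2}\Big]. \tag{15}$$
Then $\Gamma_0(\lambda sh)=\lambda\max_v(hv-bv^2)$. The parameter $\eta$ will serve to measure the activity. The function $\Gamma_\eta$ is even and $1/s$-Lipschitz. It equals $(|\phi|-z^2+\eta)_+$ for $|\phi|\le2(z^2-\eta)$.

**Lemma 3.** *Let $c,c'$ be a deterministic regular pair and $\zeta$ a column. Put $\phi=c\cdot\zeta$ and $\phi'=c'\cdot\zeta$.*

*(a) For $\omega$ in any fixed bounded set, $\ln \mathrm E\,e^{\omega\phi}\le\frac12\omega^2\operatorname{Var}\phi+o(1)$.*

*(b) Suppose that*
$$\operatorname{Var}\phi=z^2+2r+o(1),\qquad \operatorname{Var}\phi'=2r'+o(1),\qquad \operatorname{Cov}(\phi,\phi')=o(1),$$
*with $|r|\le C$ and $0\le r'\le C$. Then, for fixed $0<\beta\le s/4$,*
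$$\mathrm E\,\Gamma_\eta(\phi)=\nu\big[e^{r+\eta}+o(1)\big], \tag{16}$$
$$\mathrm E\,e^{\beta\Gamma_\eta(\phi)}=1+\nu\Big[\frac{\beta e^{r+\eta}}{1-\beta}+o(1)\Big], \tag{17}$$
$$\mathrm E\,e^{\Gamma_\eta(\phi+\phi')-\Gamma_\eta(\phi)}\le1+\nu\big[2r'e^{r+r'+\eta}+o(1)\big]. \tag{18}$$

*Proof.* (a) The entries of $\zeta$ are symmetric and bounded by one. Therefore
$$\ln \mathrm E\,e^{\omega\phi}\le A\sum_\mu\big(\cosh(\omega c_\mu)-1\big).$$
The indices in $I$ contribute $O(1/z)$. For the other indices the ratio of $\cosh(\omega c_\mu)-1$ to $\omega^2c_\mu^2/2$ tends to one uniformly as $N\to\infty$.

(b) Fix $z$ and split $\phi,\phi'$ according to whether $\mu\in I$. By Lindeberg's theorem, any sequence of regular pairs with $N\to\infty$ has a subsequence along which $(\phi,\phi')$ converges in law to a sum $(G,G')+(R,R')$ of independent symmetric vectors. Here $(G,G')$ is Gaussian. The variables $R,R'$ have variance at most $1/z$, and each of their exponential moments is bounded uniformly in $z$. By (a), the relevant expectations converge too. It is thus enough to treat these limit laws as $z\to\infty$, and we may assume that $r$ and $r'$ converge.

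By symmetry we restrict to $G>0$ and double the result. Write $G=z^2-\eta+H$. Since $\operatorname{Var}G=z^2+2r+o(1)$, the density of $H$ multiplied by $2/\nu$ converges pointwise to $e^{r+\eta-H}$. It is bounded by $Ce^{-H/2}$ for $H>0$ and by $Ce^{2|H|}$ for $H<0$.

Gaussian regression gives $G'=o(z^{-2})\,G+G''$, where $G''$ is independent of $G$ and has variance $2r'+o(1)$. Put $B=1+|G''|+|R|+|R'|$. For large $z$ we have $|\phi'|\le B+sH_+/4$ and $\Gamma_\eta(\phi)\le(H+|R|)_+/s$. Consider the three integrands
$$\Gamma_\eta(\phi),\qquad e^{\beta\Gamma_\eta(\phi)}-1,\qquad e^{\Gamma_\eta(\phi+\phi')-\Gamma_\eta(\phi)}-1 .$$
They vanish for $H<-B$ and are bounded in modulus by $Ce^{CB+H_+/4}$. Their integrals against the rescaled density are at most $Ce^{CB}$, which is uniformly integrable. We may therefore pass to the limit, in which $R$ and $R'$ vanish.

This gives (16) and (17), since
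$$\int_0^\infty He^{-H}dH=1,\qquad \int_0^\infty(e^{\beta H}-1)e^{-H}dH=\frac\beta{1-\beta}.$$
For (18), direct integration gives
$$\int_{\mathbb R}\big(e^{(H+\omega)_+-H_+}-1\big)e^{-H}dH=\begin{cases}\omega e^\omega,&\omega\ge0,\\ e^\omega\sinh\omega,&\omega<0.\end{cases}$$
In both cases this is at most $\omega e^\omega$. Finally, $\mathrm E\,G''e^{G''}\to2r'e^{r'}$. ∎

### 3.4 Sums over neurons

In the next two proofs we condition on some columns and apply Lemma 3 to the others. Each time we restrict to the event that the vectors $c(\cdot)$ in use satisfy (13) and (14). That event depends only on the conditioning columns. By Lemma 2, w.h.p. all these events occur together, so they cost nothing in the union bounds.

**Lemma 4.** *W.h.p., for all $v,w$ with entries in $[-2,2]$ and at most $k$ nonzero entries each,*
$$\lambda|v\cdot Ww|=o(n).$$
*If $w$ is also supported in $U$, then $\lambda|w\cdot Wx|=o(n)$ for $x\in\{x^+,x^-,\xi\}$.*

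*Proof.* Let $v_T$ denote the restriction of $v$ to a set $T$. Since $W$ has zero diagonal, we have the standard decoupling identity $v\cdot Ww=4\,\mathrm E_T[v_T\cdot Ww_{T^c}]$ for a uniformly random $T$. By this identity and bilinearity, it suffices to treat vectors with disjoint supports and entries in $\{0,\pm1\}$. There are at most $(2eN/k)^{2k}\le e^{2n}$ such pairs.

Condition on the columns in the support of $w$. By (14), $c(w)\cdot\zeta_j$ has variance at most $C$. For fixed $\epsilon,\omega>0$, Lemma 3(a) bounds the probability of $\lambda s|v\cdot Ww|>\epsilon n$ by
$$2\exp\big(-\omega\epsilon n+C(1+\omega^2)k\big).$$
Take $\omega=3/\epsilon$ and recall that $k=o(n)$. The first claim follows.

For the second, let $w$ have entries in $\{0,\pm1\}$ and support $T\subset U$. The term $w\cdot Wx_T$ is covered by the first claim. Condition on the columns in $U\setminus T$. The variable $c(x_{U\setminus T})\cdot\zeta_j$ has variance at most $Cz^2$. Lemma 3(a) with $\omega=\pm1/z$ bounds the probability of $\lambda s|w\cdot Wx_{U\setminus T}|>\epsilon n$ by $2e^{-\epsilon n/z+Ck}$. The number of choices of $w$ is at most
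$$(2e|U|/k)^k=e^{O(k\ln z)}=e^{o(n/z)}.\qquad∎$$

Let $\mathcal X$ be the set of configurations supported in $U$ that differ from $x^+$ at no more than $k$ sites. Let $\mathcal Y$ be the set of configurations $y$ whose support $Y$ avoids $U$ and has at most $k$ sites. Put
$$r=r(x)=\frac{z^2(|x|^2-|x^+|^2)}{2a_+N},\qquad u=u(y)=\frac{z^2|y|^2}{2s^2n}.$$
Since $a_+N=s^2n/\kappa$, we have $-\kappa\rho/(2s^2)\le r\le0$ and $0\le u\le\rho/(2s^2)$. We abbreviate
$$F_j(v)=\Gamma_\eta\big(\lambda s(Wv)_j\big).$$

**Lemma 5.** *For fixed $\eta$, w.h.p., for all $x\in\mathcal X$ and $y\in\mathcal Y$,*
$$\sum_{j\notin U}F_j(x)\le ne^{r+\eta}+o(n), \tag{19}$$
$$\lambda\,y\cdot Wx^-+\sum_{j\notin U\cup Y}\big[F_j(x+y)-F_j(x)\big]\le\big(1+q+2\kappa e^{\eta+\kappa u}\big)un+o(n), \tag{20}$$
$$\lambda|y\cdot Wx^-|\le(1+q)un+o(n). \tag{21}$$

*Proof.* We have $|\mathcal X|\le(eQ|U|/k)^k=e^{o(n)}$. Moreover $un\ge z^2|Y|/2$ and $e^{-z^2/2}\le Cz\nu$, so
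$$\sum_{y\in\mathcal Y}e^{-u(y)n}\le\sum_{j\le k}\frac{(Czn)^j}{j!}=e^{O(k\ln z)}=e^{o(n)}. \tag{22}$$

Given the columns in $U$, the terms in (19) are independent. By (14) and (17), their sum exceeds $n[e^{r+\eta}/(1-\beta)+\epsilon]$ with probability at most $e^{-\beta\epsilon n+o(n)}$. A union bound over $\mathcal X$ proves (19), because $\beta$ and $\epsilon$ can be taken arbitrarily small.

Let $Z$ be the left side of (20). We first integrate $e^Z$ over the columns outside $U\cup Y$. By (14), the pair $c(x),c(y)$ satisfies the hypotheses of Lemma 3(b) with $r'=\kappa u$. Since $r\le0$, (18) gives a factor of at most
$$\exp\big(2\kappa ue^{\eta+\kappa u}n+o(n)\big).$$
We next integrate over the columns in $Y$. Here
$$\lambda\,y\cdot Wx^-=\sum_{j\in Y}(y_j/s)\,c(x^-)\cdot\zeta_j,$$
and $c(x^-)\cdot\zeta_j$ has variance $qz^2+o(1)$. Lemma 3(a) gives a factor of at most $\exp(qun+o(n))$.

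By Markov's inequality, $Z$ exceeds $(1+q+2\kappa e^{\eta+\kappa u})un+\epsilon n$ with probability at most $e^{-un-\epsilon n+o(n)}$. Summing over $x$ and $y$ with (22) proves (20). The same argument without the sum over $j$, applied to $\pm y$, proves (21). ∎

## 4 The Lyapunov function near the pattern

We measure distances between pairs by
$$\Delta(\sigma,\tau)=\#\{i:\sigma_i\ne x_i^+\}+\#\{i\in U:\tau_i\ne x_i^-\},$$
$$\Delta'(\sigma,\tau)=\#\{i:\sigma_i\ne x_i^-\}+\#\{i:\tau_i\ne x_i^-\}.$$
A bound on $\Delta$ places no restriction on $\tau$ outside $U$.

**Proposition 6.** *Assume (7)–(9). There are $\rho,\gamma,\eta_0>0$, independent of $z$, such that for each fixed $|\eta|\le\eta_0$ the following hold w.h.p. For all pairs with $\Delta\le k$,*
$$\lambda\big[L(\sigma,\tau)-L(x^+,x^-)\big]\le ne^\eta-\frac\eta{s^2}|\tau_{U^c}|^2-\gamma z^2\Delta+o(n). \tag{23}$$
*For all pairs with $\Delta'\le k$,*
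$$\lambda\big[L(\sigma,\tau)-L(x^-,x^-)\big]\le-\gamma z^2\Delta'+o(n). \tag{24}$$

*Proof.* Up to a term bounded by $2$, which comes from the diagonal,
$$L(\sigma,\tau)=\frac{(\xi\cdot\sigma)(\xi\cdot\tau)}{NA}+\sigma\cdot W\tau-b|\sigma|^2-b|\tau|^2. \tag{25}$$
Suppose $\Delta\le k$. Split $\sigma=x+y$ and $\tau=x'+y'$ into their parts on $U$ and off $U$. Write $x=x^++w$ and $x'=x^-+w'$. Then $x\in\mathcal X$ and $y\in\mathcal Y$.

Since $\lambda k^2/(NA)=o(n)$, the first term of (25) differs from its value at $(x^+,x^-)$ by
$$m_-\,\xi\cdot w+m_+\,\xi\cdot w'+o(n/\lambda).$$
By Lemma 4,
$$\sigma\cdot Wx'-x^+\cdot Wx^-=y\cdot Wx^-+w\cdot Wx^-+x^+\cdot Ww'+(w+y)\cdot Ww'=y\cdot Wx^-+o(n/\lambda).$$
For the terms containing $y'$ we maximize at each site:
$$\lambda\big[\sigma\cdot Wy'-b|y'|^2\big]+\frac\eta{s^2}|y'|^2\le\sum_{j\notin U}F_j(x+y).$$
The sites in $Y$ are handled by the Lipschitz bound and Lemma 4:
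$$\sum_{j\in Y}\big[F_j(x+y)-F_j(x)\big]\le\lambda\sum_{j\in Y}|(Wy)_j|=o(n).$$
Now apply (19) and (20), and use $\lambda b|y|^2=2un$. The result is
$$\begin{aligned}\lambda\big[L(\sigma,\tau)-L(x^+,x^-)\big]+\frac\eta{s^2}|y'|^2\le{}&ne^{r+\eta}-\big(1-q-2\kappa e^{\eta+\kappa u}\big)un\\&+\lambda\sum_{i\in U}\big[m_-\xi_iw_i-b(x_i^2-1)\big]\\&+\lambda\sum_{i\in U}\big[m_+\xi_iw_i'-b\big(x_i'^2-(x_i^-)^2\big)\big]+o(n).\end{aligned} \tag{26}$$
We treat the three kinds of deviation in turn.

*The sites of $y$.* By (9), for small $\rho$ and $\eta_0$ the coefficient $1-q-2\kappa e^{\eta+\kappa u}$ is bounded below by a positive constant. Also $un\ge z^2|Y|/2$.

*The sites of $w'$.* By (7), for every $m\in[1,m_+]$ the function $v\mapsto m\xi_iv-bv^2$ has the unique maximizer $x_i^-$ on $\mathcal S$. Each site with $w_i'\ne0$ therefore contributes at most a negative constant to the last sum.

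*The sites of $w$.* Here the feedback is needed. We have $e^r\le1+r+r^2/2$ for $r\le0$, and
$$nr=\lambda\,\frac{b\kappa}2\sum_{i\in U}(x_i^2-1).$$
Consequently
$$ne^{r+\eta}\le ne^\eta+\lambda\,\frac{b\kappa'}2\sum_{i\in U}(x_i^2-1),\qquad\kappa'=\kappa e^\eta\Big(1-\frac{\kappa\rho}{4s^2}\Big).$$
This replaces $b$ by $b(1-\kappa'/2)$ in the first sum of (26). For small $\rho$ and $\eta_0$, (8) holds with $\kappa'$ in place of $\kappa$, with a uniform margin. The unique maximizer of $v\mapsto m_-\xi_iv-b(1-\kappa'/2)v^2$ is then $x_i^+$. Each site with $w_i\neq0$ again contributes at most a negative constant.

Since $\lambda=z^2/(bs^2)$, these three bounds prove (23).

For (24) write $\sigma=x^-+w+y$ and $\tau=x^-+w'+y'$, with $w,w'$ on $U$ and $y,y'$ off $U$. By Lemma 4,
$$\sigma\cdot W\tau-x^-\cdot Wx^-=(y+y')\cdot Wx^-+o(n/\lambda). \tag{27}$$
By (21), $y$ contributes at most $-(1-q)u(y)n+o(n)$ to $\lambda L$, and similarly for $y'$. The sites of $w$ and $w'$ are treated as those of $w'$ above, now with $m=m_-$. ∎

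## 5 Two-cycles in the retrieval region

The inputs $x^+=\operatorname{sign}\xi$ and $\xi$ are of the type used in [4]. Their entries are i.i.d., centred, and correlated with one pattern only.

**Theorem 1.** *Let $\mathcal S$ be symmetric, with $0\in\mathcal S$ and $Q\ge5$. Let the pattern distribution, the gain and the loading satisfy (5) and (7)–(10). For every $\epsilon>0$ and all sufficiently large $z$, the following statements hold w.h.p.*

*(a) If $\sigma(0)=\operatorname{sign}\xi$, then for all $t\ge0$*
$$|m(2t)-m_+|\le\epsilon,\qquad |m(2t+1)-m_-|\le\epsilon,$$
$$\Big|\frac{a(2t)}{a_+}-1\Big|\le\epsilon,\qquad\Big|\frac{a(2t+1)}{a_+}-(q+\kappa)\Big|\le\epsilon,$$
$$\Big|\frac{AD(t)}{a(t)}-1\Big|\le\epsilon,\qquad d(t)\le\theta A .$$

*(b) If $\sigma(0)=\xi$, then for all $t\ge1$ the configuration $\sigma(t)$ differs from $x^-$ at no more than $\epsilon fN$ sites, and $d(t)\le\theta A$.*

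*For equidistant states and any odd $Q\ge7$, the hypotheses can be met for every sufficiently small $\theta>0$.*

We have $m_-<m_+$ and $q+\kappa<1$, and these numbers do not depend on $z$. The trajectory in (a) therefore ends in a two-cycle along which $m$, $a$ and $D$ all alternate.

*Proof.* (a) Let $\tau^0$ equal $x^-$ on $U$, and put $\tau_j^0=g_b((Wx^+)_j)$ for $j\notin U$. The rows of $J$ and $W$ agree outside $U$. Hence
$$\lambda\big[L(x^+,\tau^0)-L(x^+,x^-)\big]=\sum_{j\notin U}\Gamma_0\big(c(x^+)\cdot\zeta_j\big).$$
Given the columns in $U$, the summands are i.i.d., with variance bounded in $N$. By (16) with $r=\eta=0$ and Chebyshev's inequality, the sum is $n+o(n)$ w.h.p.

Follow the sequence of Lemma 1 from $(x^+,\tau^0)$. Along all of it,
$$\lambda\big[L-L(x^+,x^-)\big]\ge n-o(n). \tag{28}$$
The distance $\Delta$ starts at zero and changes by at most one per move. If it reached $k$, then (23) with $\eta=0$ would bound the left side of (28) by $(1-\gamma\rho)n+o(n)$. This is impossible for large $z$. So $\Delta<k$ at all times.

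Since $k=o(fN)$, this proves the statements on $m(t)$ and $a(2t)$. It also shows that the sites in $U$ contribute $a_+(q+o(1))$ to $a(2t+1)$.

For the other sites, compare (28) with (23) at $\tau=\sigma(2t+1)$:
$$\eta\,\frac{|\tau_{U^c}|^2}{s^2n}\le e^\eta-1+o(1).$$
Using arbitrarily small fixed $\eta$ of both signs, we obtain, uniformly in $t$,
$$|\sigma(2t+1)_{U^c}|^2=s^2n\,(1+o(1))=\kappa a_+N\,(1+o(1)). \tag{29}$$
This gives $a(2t+1)$. The claim on $D$ follows from $D=\sigma\cdot M\sigma/((p-1)A)$ and Lemma 2.

Finally, up to $o(1)$, the values of $d/A$ at even and odd times are
$$\frac{\theta(1-s)^2}{1+\theta s^2}\qquad\text{and}\qquad\frac{\theta(\ell-s)^2+\kappa(1+\theta)}{1+\theta s^2}. \tag{30}$$
Both are smaller than $\theta$, because (9) reads $\kappa(1+\theta)<\theta(1-\ell^2)/2$.

(b) We first show that $\sigma(1)$ differs from $x^-$ at $o(k)$ sites. By (7), a discrepancy at $i\in U$ requires $|(W\xi)_i|$ to exceed a positive constant. Apply Lemma 4 to the vector of signs of $(W\xi)_i$ on up to $k$ of these sites. It shows that their number is $o(n/\lambda)=o(k)$.

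A discrepancy at $j\notin U$ requires $|c(\xi)\cdot\zeta_j|\ge z^2$. As $A\le qa_+$, Lemma 3(a) bounds its conditional probability by
$$2e^{-z^2+qz^2/2+o(1)}=o(\nu/z^2).$$
These events are conditionally independent, so w.h.p. only $o(k)$ of them occur.

Equations (25), (27) and (21) now give $\lambda|L(\sigma(1),x^-)-L(x^-,x^-)|=o(n)$. Apply Lemma 1 starting from $(\sigma(1),x^-)$. By (24), $\Delta'$ never reaches $k$. The bound on $d$ follows because the limiting relative distance of $x^-$ is $\theta(\ell-s)^2/(1+\theta s^2)<\theta$. ∎

## 6 The number of oscillating neurons

In Theorem 1 the oscillating neurons are comparable in number to the active sites of the pattern. We now ask how large a fraction of the whole network they can form.

### 6.1 A six-state example

**Theorem 2.** *Let $\theta>0$ and $\epsilon>0$. For every sufficiently large $\alpha$ there are six states $\{\pm s_0,\pm s,\pm1\}$, a symmetric pattern distribution, a gain $b>0$, and an input $\sigma_i(0)$ given by an odd function of $\xi_i$, with the following properties. W.h.p., for all $t\ge1$,*
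$$|m(t)-1|\le\epsilon,\qquad\Big|\frac{\#\{i:\sigma_i(t+1)\ne\sigma_i(t)\}}N-\frac{\arctan\sqrt\theta}\pi\Big|\le\epsilon,$$
*and $d(t)/A$ is within $\epsilon$ of $\theta$ for even $t$ and at most $\epsilon$ for odd $t$. Started from the pattern instead, the same network has w.h.p. $d(t)\le\epsilon A$ for all $t$.*

*Proof.* Begin with the five states $\{0,\pm s,\pm1\}$. Then $\ell=s$, $\ell'=0$, $m_-=1$ and $x^-=\xi$. Put
$$\kappa=3\theta s,\qquad b=\frac{s(1+\theta s)}{1+s}.$$
For the given $\theta$ and small $s$, conditions (7)–(9) hold. As $s\to0$, we have $m_+\to1$, and the two numbers in (30) tend to $\theta$ and $0$. We choose $s$ small, then $z$ large, and then $s_0$ small.

Replace the state $0$ by the two states $\pm s_0$. Replace each zero entry of each pattern by $\pm s_0$ with an independent fair sign. Let $\hat J$ and $\hat L$ refer to the new network, and let $P$ map $\pm s_0$ back to $0$ and fix the other states.

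The pattern matrix has changed by $s_0$ times a matrix with bounded, centred, i.i.d. entries. By [14], w.h.p. $\|\hat J-J\|\le C(z)s_0$. Hence, for all pairs,
$$|\hat L(\sigma,\tau)-L(P\sigma,P\tau)|\le C(z)s_0N .$$
We take $s_0$ so small, depending on $z$, that the errors proportional to $s_0$ are absorbed in the $o(\cdot)$ terms.

Let the input be $x^+$ on $U$ and the new pattern off $U$. The proof of Theorem 1(a) used only Lemma 1, Proposition 6 and the initial value of $L$. Lemma 1 applies to $\hat L$, so the same proof gives $\Delta<k$ and (29) for the configurations $P\sigma(t)$. The claims on $m$ and $d$ follow. If the input is the new pattern, start Lemma 1 from two copies of it and use (24).

It remains to count the changes. Let $x^\pm$ stand for $x^+$ at even $t$ and for $x^-$ at odd $t$. Lemma 2 and (29) give
$$\big|(\hat J\sigma(t)-Wx^\pm)_{U^c}\big|\le\|W\|\,|P\sigma(t)-x^\pm|+C(z)s_0\sqrt N\le\big(5\sqrt\kappa+o(1)\big)\sqrt{\alpha a_+N}.$$
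Measure the fields in units of $\sqrt{\alpha a_+}$. At each time, the true field outside $U$ is then within $\kappa^{1/3}$ of $(Wx^\pm)_j$, except at no more than $26\kappa^{1/3}N$ sites.

The pairs $((Wx^+)_j,(Wx^-)_j)$, $j\notin U$, are conditionally i.i.d. We use (14), the Gaussian decomposition in the proof of Lemma 3, and the law of large numbers. They show that the empirical law of these pairs tends, as $N\to\infty$ and then $z\to\infty$, to a centred Gaussian law. In our units its variances are $1$ and $q$, and its covariance is $(1+\theta s)/(1+\theta)$.

As $s\to0$, we have $\kappa\to0$ and $q\to1/(1+\theta)$, and the correlation coefficient tends to $(1+\theta)^{-1/2}$. The probability of opposite signs therefore tends to
$$\frac1\pi\arccos\frac1{\sqrt{1+\theta}}=\frac1\pi\arctan\sqrt\theta .$$
The probability that either coordinate lies within $\kappa^{1/3}$ of zero tends to zero.

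In the six-state network each neuron takes the sign of its field, so this determines the fraction of sign changes, uniformly in $t\ge1$. A change of state without a change of sign needs a state other than $\pm s_0$ at one of the two times. By (29), there are at most $|U|+k+2n=o(N)$ such sites. ∎

For large $\theta$, nearly half of the neurons oscillate. For small $\theta$, the cycle lies at relative distance about $\theta$ and involves a fraction of about $\sqrt\theta/\pi$.

### 6.2 An upper bound

**Theorem 3.** *Take any $Q$ states, any zero-mean pattern distribution with $A>0$, any $b>0$, $\alpha\ge1$ and $\delta>0$. W.h.p., every two-cycle whose two configurations satisfy $d\le\delta A$ has at most $6(Q^2\delta)^{1/3}N$ oscillating neurons.*

*Proof.* By [14] and the concentration of the diagonal terms, w.h.p. $\|J\|^2\le10\alpha$.

Given $\xi$ and two different sites, the pair $((W\xi)_i,(W\xi)_j)$ is a sum over $\mu$ of independent vectors. Its variances tend to $\alpha A$ and its covariance is $O(1/N)$. The fourth moments of the summands add up to $O(1/N)$. The central limit theorem and Chebyshev's inequality show that the empirical law of $(J\xi)_i$ converges in probability to that of $\xi_1+\mathcal N(0,\alpha A)$.

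The density of this law is at most $(2\pi\alpha A)^{-1/2}$. So for fixed $\omega>0$, w.h.p. at most $Q\omega N$ of these fields lie within $\omega\sqrt{\alpha A}$ of one of the $Q-1$ thresholds of $g_b$.

Let $(\sigma,\tau)$ be a two-cycle as in the statement. At any other site, $\sigma_i\ne\tau_i$ forces $|(J(\sigma-\xi))_i|$ or $|(J(\tau-\xi))_i|$ to be at least $\omega\sqrt{\alpha A}$. By the bound on $\|J\|$, there are at most $20\delta N/\omega^2$ such sites. The choice $\omega=(40\delta/Q)^{1/3}$ gives
$$Q\omega+20\delta/\omega^2\le6(Q^2\delta)^{1/3}.\qquad∎$$

## 7 Concluding remarks

The Lyapunov argument of [4] allows periods one and two. We have shown that the second cannot be removed for general $Q$ and general pattern distributions. It survives at the level of the order parameters, for equidistant states, and arbitrarily close to a stored pattern. A theory of all the retrieval attractors of this model must therefore keep separate order parameters for even and odd times.

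The examples have definite limits. They use low-activity patterns and a narrow range of gains, and the activity is tuned to a large loading whose required size we have not estimated. In Theorem 2 most of the oscillating neurons move between two states of small amplitude. The construction does not cover the uniform $Q=3$ network simulated in [4], nor the equidistant $Q=5$ network, where $4s<1+\ell$ fails.

Finally, consider six-state networks at large loading and a small relative distance $\delta$. Theorems 2 and 3 place the largest possible oscillating fraction between the orders $\delta^{1/2}$ and $\delta^{1/3}$. We have not determined the exact exponent.
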